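# Exact Max-value Entropy Search Has Near-Optimal Cumulative Regret for Periodic Matérn Priors with ν ≤ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-value Entropy Search (MES) queries the point whose observation says most about the maximum value of an unknown function. The criterion contains no reward term, and under a correlated prior a very poor point can be very informative. We prove that MES nevertheless spends most of its budget on good points. We consider a well-specified periodic Matérn prior of smoothness $\nu$ on the $d$-dimensional torus, Gaussian noise of fixed positive variance, and the exact mutual information, maximized up to a constant factor. For $\nu\le 2$ and every $d$, the expected cumulative regret after $T$ queries is $\tilde O(\sqrt T)$, which is optimal up to logarithmic factors. For $\nu>2$, the regret is sublinear in expectation, and is $\tilde O(T^{1-1/(2\nu-2)})$ at any fixed confidence level. The proof uses a maximum principle for posterior covariances and a screening inequality that holds for every order of the observations.

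## 1 Introduction

Acquisition functions for Bayesian optimization (BO) follow two broad philosophies. GP-UCB and Thompson sampling select points that may have high values, and they come with bounds on cumulative regret (Srinivas et al., 2010; Russo & Van Roy, 2014). Entropy search methods select points that are informative about the optimum, whatever their values (Hennig & Schuler, 2012; Hernández-Lobato et al., 2014). MES belongs to the second group, and its target is a single number, the maximum value $y_*$ (Hoffman & Ghahramani, 2015; Wang & Jegelka, 2017).

Wang and Jegelka raised the question of why information about this number should be enough to guide a search. They analyzed a one-sample approximation that coincides with a randomized version of GP-UCB, and Takeno et al. (2024) later bounded its Bayesian cumulative regret. These results do not apply to the mutual information itself. Takeno (2026) lists guarantees for entropy search methods as open, and asks whether any one-step lookahead BO method has sublinear cumulative regret.

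We show that exact MES does, for periodic Matérn priors. When $\nu\le2$, which includes the common choices $\nu=1/2$ and $\nu=3/2$, greedily learning the maximum value earns as much reward as any policy can, up to logarithmic factors in the regret. MES needs no confidence parameter, forced exploration or knowledge of the horizon to do this.

For these priors, with Gaussian noise, we contribute: (1) an $\tilde O(\sqrt T)$ bound on the expected cumulative regret of exact MES for $\nu\le2$ in every dimension, together with a lower bound showing that the exponent is optimal; (2) a sublinear bound for every $\nu>2$; (3) the same guarantees for a simpler rule that uses only the covariance with $y_*$; and (4) two inequalities that control the information carried by points far from all plausible maximizers. To our knowledge, no cumulative regret bound has been published for an exact entropy search criterion on a continuous domain.

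## 2 Background

The search space is the torus $\mathfrak X=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the maximum norm and the distance it induces, and $B(x,r)$ for an open ball. A query $x_t$ returns $y_t=f(x_t)+\epsilon_t$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. Dividing by $\sigma$, we assume $\sigma=1$. A subscript $t$ on $\mathbb P$, $\mathbb E$, $\mathrm{Var}$ or $\mathrm{Cov}$ denotes conditioning on the first $t$ observations $D_t$.

The positive constants $c,C$, and those hidden in $\lesssim$, may change from line to line. They depend only on $d$, the prior, the noise level and the accuracy $c_0$ of Section 3. In proofs, $T$ is large and $L=\log T$. A quantity is *negligible* if it is $O(T^{-p})$ for every $p$.

### 2.1 Gaussian Processes

Fix $\nu,a_0,a_1>0$ and put $s=\nu+d/2$. We assume $f\sim GP(0,k)$ with the periodic Matérn kernel

$$k(x,x')=\sum_{n\in\mathbb Z^d}\frac{e^{2\pi i n\cdot(x-x')}}{a(n)},\qquad a(\xi)=a_0(1+a_1\|\xi\|_2^2)^s. \tag{1}$$

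The paths are continuous. Increments between distinct points have positive variance, so the maximizer $x_*$ is almost surely unique (Kim & Pollard, 1990, Lemma 2.6). Write

$$y_*=f(x_*),\qquad \Delta(x)=y_*-f(x),\qquad \kappa=\min(\nu,2),\qquad \theta=\kappa/\nu .$$

The reproducing kernel Hilbert space $\mathcal H$ has norm $\|u\|^2=\sum_n a(n)|\hat u(n)|^2$. Given $D_t$, we have $f=\mu_t+W$, where $W$ is centered Gaussian with covariance $k_t$ and variance $\sigma_t^2(x)\le k(0,0)$. The norm associated with $k_t$ is $\|u\|_t^2=\|u\|^2+\sum_{i\le t}u(x_i)^2$. Each $u\in\mathcal H$ corresponds to a linear functional $W[u]$ of $W$, and

$$\mathbb E_t\big[W[u]W[v]\big]=\langle u,v\rangle_t,\qquad \mathbb E_t\big[W[u]W(x)\big]=u(x),\qquad |u(x)|\le\sigma_t(x)\|u\|_t. \tag{2}$$

For $S\subset\mathfrak X$, let $\tau_t(x;S)^2=\mathrm{Var}_t(\mathbb E_t[f(x)\mid f|_S])$. This is the part of the posterior variance that the values on $S$ explain, and it increases with $S$. Standard Gaussian tools are used as in Janson (1997) and Adler & Taylor (2007).

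### 2.2 Bump Functions

Let $m=\lceil s\rceil$. Given a frequency scale $\lambda\ge1$, put $\|u\|_{(p)}^2=\sum_n(\lambda+|n|)^{2p}|\hat u(n)|^2$. Parseval's identity gives

$$\|u\|^2\lesssim\|u\|_{(s)}^2\lesssim\sum_{|\gamma|\le m}\lambda^{2s-2|\gamma|}\|\partial^\gamma u\|_{L^2}^2, \tag{3}$$

where $|\gamma|$ is the order of the multi-index $\gamma$.

Let $A$ be the Fourier multiplier with symbol $a$. This is a smooth symbol of order $2s$. Away from the origin, its convolution kernel on $\mathbb R^d$ is therefore $O(|z|^{-d-2s-p})$ for every $p\ge0$ (E. Stein, 1993, Chapter VI, §4). After periodization,

$$|A(z)|\lesssim|z|^{-d-2s}\qquad(z\ne0). \tag{4}$$

A *bump at scale $r$* is a translate of $\psi_0(\cdot/r)$, where $\psi_0$ is a fixed smooth, compactly supported function with values in $[0,1]$. For every fixed $p$, such a bump $\psi$ satisfies

$$|\hat\psi(n)|\lesssim r^d(1+r|n|)^{-p},\qquad\|\psi\|^2\lesssim r^{-2\nu},\qquad\|A\psi\|_{L^1}\lesssim r^{-2\nu}. \tag{5}$$

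For the last bound, use $|A\psi|\le\sum_na(n)|\hat\psi(n)|\lesssim r^{-2s}$ within distance $r$ of the support, and (4) elsewhere.

### 2.3 Evaluation Criteria

We study the cumulative regret $\mathrm{Reg}_T=\sum_{t\le T}\Delta(x_t)$. Probabilities and expectations are over both $f$ and the noise.

Wang and Jegelka use the simple regret $\min_{t\le T}\Delta(x_t)$ and the inference regret $\Delta(\arg\max\mu_T)$. Both have expectation at most $\mathbb E\,\mathrm{Reg}_T/T$. For the second, note that $\mathbb E\max\mu_T\ge\mathbb E\mu_T(x_t)=\mathbb Ef(x_t)$ for every $t\le T$.

## 3 Exact Max-value Entropy Search

Let $y$ be a new noisy observation at $x$. The MES criterion (Wang & Jegelka, 2017, Eq. 5) is

$$\alpha_t(x)=I(y;y_*\mid D_t)=H\big(p(y\mid D_t,x)\big)-\mathbb E_t\big[H\big(p(y\mid D_t,x,y_*)\big)\big].$$

Fix $c_0\in(0,1]$. By *exact MES* we mean any measurable rule that selects $x_{t+1}$ from $D_t$ so that

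$$\alpha_t(x_{t+1})\ge c_0\sup_x\alpha_t(x). \tag{MES}$$

We also use two simpler measures of dependence,

$$\beta_t(x)^2=\mathrm{Var}_t\big(\mathbb E_t[f(x)\mid y_*]\big),\qquad\mathrm{cov}_t(x)=\mathrm{Cov}_t(f(x),y_*).$$

Gaussian laws maximize entropy for a given variance. With the Jensen and Cauchy–Schwarz inequalities, this gives

$$\alpha_t(x)\ge-\frac12\log\Big(1-\frac{\beta_t(x)^2}{1+\sigma_t(x)^2}\Big)\gtrsim\beta_t(x)^2\ge\frac{\mathrm{cov}_t(x)^2}{\mathrm{Var}_t(y_*)}. \tag{6}$$

### 3.1 The Information Budget

The information that $T$ queries give about $f$ can grow polynomially in $T$. The information about $y_*$ grows only logarithmically.

**Lemma 3.1.** *For every policy, $\sum_{t<T}\mathbb E\,\alpha_t(x_{t+1})\le\frac12\log\big(k(0,0)(a_0+T)\big)$.*

*Proof.* By the chain rule, the sum equals $I(y_*;D_T)$. The Gaussian Poincaré inequality gives $\mathrm{Var}(y_*)\le k(0,0)$, so the prior entropy of $y_*$ is at most $\frac12\log(2\pi e\,k(0,0))$.

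The constant function has $\|1\|_T^2=a_0+T$. Given $D_T$, put $\xi=W[1]/(a_0+T)$. By (2), $\xi$ is independent of the process $W-\xi$. Thus $y_*$ is the sum of $\xi$ and an independent variable. Its posterior entropy is at least that of $\xi$, which is $\frac12\log(2\pi e/(a_0+T))$. ∎

### 3.2 Relation to Other BO Methods

GP-UCB explores a region that may contain $x_*$ and has received few queries. The next lemma shows that such a region also makes the MES criterion large somewhere.

**Lemma 3.2.** *For $u\in\mathcal H$, we have $\mathrm{Cov}_t(y_*,W[u])=\mathbb E_tu(x_*)$. For every smooth, nonzero $\psi\ge0$,*

$$\sup_x|\mathrm{cov}_t(x)|\ge\frac{\mathbb E_t\psi(x_*)}{\|A\psi\|_{L^1}+\sum_{i\le t}\psi(x_i)}.$$

*Proof.* Differentiate $\mathbb E_t\max(f+\varepsilon u)$ at $\varepsilon=0$. The Cameron–Martin formula gives $\mathrm{Cov}_t(y_*,W[u])$. Uniqueness of the maximizer and dominated convergence give $\mathbb E_tu(x_*)$. The inequality follows because $W[\psi]=\int W\,A\psi+\sum_{i\le t}\psi(x_i)W(x_i)$. ∎

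In particular, $\mathrm{cov}_t(x)=\mathbb E_tk_t(x,x_*)$ is the posterior kernel averaged over Thompson samples. This suggests a rule that requires no entropy computation:

$$|\mathrm{cov}_t(x_{t+1})|\ge c_0\sup_x|\mathrm{cov}_t(x)|. \tag{COV}$$

### 3.3 Regret Bound

Our main result is proved in Appendix C.

**Theorem 3.3 (Cumulative Regret Bound).** *Let $f$ be drawn from the periodic Matérn prior (1) in any dimension $d$, and let the noise be Gaussian with fixed positive variance. Suppose that all queries follow (MES), or that all follow (COV). There are constants $c,C>0$ such that the following hold for every $T\ge3$.*

1. *If $0<\nu\le2$, then*
$$\mathbb E\,\mathrm{Reg}_T\le C\sqrt T(\log T)^C.$$
2. *If $\nu>2$, then $\mathbb E\,\mathrm{Reg}_T\le CT^{1-c}$. Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le C\Big(\frac{\log T}{\delta}\Big)^C\,T^{1-\frac1{2\nu-2}}.$$

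For $\nu\le2$, the expected simple and inference regrets are therefore $\tilde O(T^{-1/2})$. An adaptation of the translation argument of Scarlett (2018) shows that the exponent in the cumulative bound is optimal.

**Proposition 3.4.** *In the same model with $\nu\le2$, every policy satisfies $\mathbb E\,\mathrm{Reg}_T\ge\sqrt T/(\log T)^C$ for all large $T$.*

The proof of Theorem 3.3 has two parts. The first shows that MES explores enough. By Lemma 3.2, it gains information quickly while the neighborhood of $x_*$ is poorly sampled, and by Lemma 3.1 this cannot last long.

The second part shows that MES rarely queries a point $x$ at a large distance $r$ from all plausible maximizers. Such a point can be informative in two ways.

- The value $y_*$ may shift the conditional mean of $f(x)$. A maximum principle shows that this effect can be nearly largest at $x$ only if $\sigma_t(x)$ is at least about $r^\nu$. Repeated queries soon make this false.
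- The value $y_*$ may change the higher conditional moments of $f(x)$. This effect is at most of order $\tau_t^4$. A screening inequality bounds the sum of $\tau_t^2$ over such queries near $x$ by $O(\log T)$, so the effect is seldom large.

## 4 Conclusion

For periodic Matérn priors with Gaussian noise, information about the maximum value is enough to balance exploration and exploitation. Exact MES has sublinear regret for every $\nu$, and near-optimal regret for $\nu\le2$.

The result has three main limitations. It concerns the mutual information and the rule (COV), and does not cover the truncated-Gaussian formula used in standard implementations. The proof uses the absence of a boundary, so it does not cover boxes. Finally, we do not know whether the exponent for $\nu>2$ is sharp for MES. The powers of $\log T$ depend on $d$ and $\nu$, and we have not optimized them.

## A Related work

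The closest conceptual precedent is Reddy et al. (2016). For finitely many independent arms, they argued heuristically and by simulation that maximizing information about the highest mean gives optimal regret. Barbier-Chebbah et al. (2023) proved asymptotic optimality for an analytic approximation of this rule with Gaussian arms. With independent arms, a clearly bad arm says almost nothing about the maximum. This fails for correlated priors, and Appendix B addresses that difficulty.

For one-sample MES, Takeno et al. (2024) discuss problems in the original proof and obtain regret $O(\sqrt{T\gamma_T\log T})$ under a differentiability assumption, where $\gamma_T$ is the maximum information gain. For Matérn kernels, bounds of this form have exponent $(\nu+d)/(2\nu+d)$, which tends to one as $d$ grows. Nguyen et al. (2022) explain how the usual MES formula differs from the mutual information. Takeno (2026) proves a simple regret bound for a regularized rule that reduces uncertainty at $x_*$.

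Bounds of order $\tilde O(\sqrt T)$ are known for other algorithms. They cover smooth priors in one dimension (Scarlett, 2018), Brownian motion (Wang et al., 2022), and Matérn priors with $\nu>2$ (Iwazaki, 2025; Takeno & Iwazaki, 2026). For $\nu>2$, those rates are better than the one we prove for MES.

Our proof adapts several existing ideas. Comparing regret with an information budget follows Russo & Van Roy (2018), and localizing information gain near the maximizer follows Iwazaki (2025). Grill et al. (2018) count near-optimal points of Brownian motion, and Aurzada (2011) uses Cameron–Martin shifts to control related events. Our dyadic partition resembles the Fefferman–Phong decomposition (Fefferman, 1983), and Lemma B.2 is a Caccioppoli inequality. Screening is studied by M. Stein (2011) and, for coarse-to-fine orderings, by Schäfer et al. (2017). Krishtal et al. (2015) study how triangular factors inherit localization.

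## B Information far from the maximizer

We first separate the information carried by the conditional mean from the rest. In Lemma B.1 and its proof, $\|\cdot\|_p$ is the $L^p$ norm under $\mathbb P_t$.

**Lemma B.1.** *Let $S$ be a nonempty closed set determined by $D_t$, and let $q=\mathbb P_t(x_*\notin S)$. Then*

$$\alpha_t(x)\le\beta_t(x)^2+2\tau_t(x;S)^4+Cq^c.$$

*If $u\in\mathcal H$ vanishes on $S$, then $\|\mathbb E_t[W[u]\mid y_*]\|_2\le Cq^c\|u\|_t$.*

*Proof.* Let $\mathcal S$ be the $\sigma$-field generated by $f|_S$, and put $y_S=\max_Sf$. We claim that if $\mathbb E_t[U\mid\mathcal S]=0$ and $p>2$, then

$$\|\mathbb E_t[U\mid y_*]\|_2\le3(3q)^{1/2-1/p}\|U\|_p. \tag{7}$$

The event $\Omega=\{\mathbb P_t(y_*=y_S\mid\mathcal S)\ge1/2\}$ has probability at least $1-2q$. Given $\varphi$ with $\|\varphi(y_*)\|_2=1$, put $\varphi'=\varphi(y_S)1_\Omega$. This variable is $\mathcal S$-measurable, and

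$$\|\varphi'\|_2^2\le2\,\mathbb E_t[\varphi(y_S)^21\{y_*=y_S\}]\le2.$$

It equals $\varphi(y_*)$ outside an event of probability at most $3q$. Since $\mathbb E_t[U\varphi(y_*)]=\mathbb E_t[U(\varphi(y_*)-\varphi')]$, Hölder's inequality proves (7).

If $u$ vanishes on $S$, then $W[u]$ is independent of $\mathcal S$ by (2). So (7) gives the second assertion.

For the first, abbreviate $\sigma_t=\sigma_t(x)$ and $\tau=\tau_t(x;S)$. Put $\varrho^2=\sigma_t^2/(1+\sigma_t^2)$. Let $U_j$ be the $j$th orthonormal Hermite polynomial evaluated at $W(x)/\sigma_t$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and expand the conditional density of $y$ using Mehler's formula. This gives

$$\alpha_t(x)\le\sum_{j\ge1}\varrho^{2j}\|\mathbb E_t[U_j\mid y_*]\|_2^2.$$

The first term is at most $\beta_t(x)^2$.

For $j\ge2$, we have $\|\mathbb E_t[U_j\mid\mathcal S]\|_2=(\tau/\sigma_t)^j$, and hypercontractivity gives $\|U_j\|_p\le(p-1)^{j/2}$. Since $\sigma_t^2\le k(0,0)$, we can fix $p>2$ so that $(p-1)\varrho^2\le1-c$. Apply (7) to $U_j-\mathbb E_t[U_j\mid\mathcal S]$. The terms with $j\ge2$ then sum to at most

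$$2\sum_{j\ge2}\Big(\frac{\tau^2}{1+\sigma_t^2}\Big)^j+Cq^{1-2/p}\le2\tau^4+Cq^{1-2/p},$$

where we used $\tau\le\sigma_t$. ∎

**Lemma B.2 (Maximum principle).** *Let $t\le T$ and $T^{-1/\kappa}\le r\le1/2$. Suppose that $g\in\mathcal H$ satisfies $\|g\|_t\le1$ and $\sup|g|\le M$. Suppose also that $|\langle g,u\rangle_t|\le\varepsilon\|u\|_t$ for every $u\in\mathcal H$ supported in $B(x,r)$. Then*

$$g(x)^2\le\sigma_t(x)^2\Big(L^Cr^{-2\nu}M^2+T^C(\varepsilon+2^{-L^2})\Big).$$

*Proof.* Put $N=\lceil L^2\rceil+1$ and $\lambda=4N/r$. For $1\le j\le N$, choose a smooth $\chi_j:\mathfrak X\to[0,1]$ that equals one on $B(x,2j/\lambda)$, vanishes outside $B(x,(2j+1)/\lambda)$, and satisfies $|\partial^\gamma\chi_j|\lesssim\lambda^{|\gamma|}$. Integration by parts shows that, for each fixed $p$,

$$\sum_n|\hat\chi_j(n)|(1+|n|/\lambda)^p\lesssim(r\lambda)^d\le L^C. \tag{8}$$

We will use Peetre's inequality $\lambda+|n|\le(\lambda+|n'|)(1+|n-n'|/\lambda)$. With (8) and Young's convolution inequality, it shows that multiplication by $\chi_j$ has norm at most $L^C$ for each fixed $\|\cdot\|_{(p)}$. In particular, $\|\chi_jg\|_t$ and $\|\chi_j^2g\|_t$ are at most $T^C$.

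Let $E_j=\|\chi_jg\|_t^2$. Fix $j<N$, and write $\chi=\chi_j$, $u=\chi_{j+1}g$ and $v=\chi u=\chi g$. The observation terms in $E_j$ and in $\langle g,\chi^2g\rangle_t$ agree. Therefore

$$E_j=\langle g,\chi^2g\rangle_t+\big(\langle\chi u,v\rangle-\langle u,\chi v\rangle\big)-\langle g-u,\chi^2g\rangle. \tag{9}$$

The first term is at most $T^C\varepsilon$. In the last term, both functions are bounded by $M$, and their supports are at least $1/\lambda$ apart. By (4), its absolute value is $\lesssim M^2r^d\lambda^{2s}\le L^Cr^{-2\nu}M^2$.

The middle term equals

$$\sum_{n,n'}(a(n)-a(n'))\,\hat\chi(n-n')\,\hat u(n')\,\overline{\hat v(n)}.$$

Since $2s>1$, the mean value theorem and Peetre's inequality give

$$|a(n)-a(n')|\lesssim\lambda\,(1+|n-n'|/\lambda)^{s+1/2}(\lambda+|n|)^{s-1/2}(\lambda+|n'|)^{s-1/2}.$$

By (8) and Young's inequality, the middle term is at most $K\lambda\|u\|_{(s-1/2)}^2$ for some $K=L^C$. Treating $|n|\ge CK\lambda$ and $|n|<CK\lambda$ separately, we find

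$$K\lambda(\lambda+|n|)^{2s-1}\le\tfrac12a(n)+C(K\lambda)^{2s}.$$

Since $\|u\|_{L^2}^2\lesssim r^dM^2$, the middle term is at most $\frac12E_{j+1}+L^Cr^{-2\nu}M^2$.

Thus (9) yields $E_j\le\frac12E_{j+1}+L^Cr^{-2\nu}M^2+T^C\varepsilon$. Iterate this inequality, and use $g(x)^2\le\sigma_t(x)^2E_1$ from (2). ∎

Posterior covariances depend only on the query locations. The next lemma is deterministic, so it applies to every realized sequence of adaptive queries.

**Lemma B.3 (Screening in any order).** *Let $x_1,\dots,x_T,z\in\mathfrak X$ and $0<r\le1/8$. Put $I=\{i:x_i\in B(z,r)\}$. Then*

$$\sum_{i\in I}\sigma_{i-1}(x_i)^2\lesssim L+|I|r^{2\nu}, \tag{10}$$

$$\sum_{i\in I}\tau_{i-1}\big(x_i;B(z,2r)^c\big)^2\lesssim L. \tag{11}$$

*Proof.* **Step 1: removing the low frequencies.** Put $\lambda=1/r$. Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$. For a small constant $c$, the function

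$$b(\xi)=\frac{1-\zeta(\xi/\lambda)}{a(\xi)}+c\lambda^{-2s}\zeta(\xi/\lambda)$$

satisfies

$$b\le1/a,\qquad b(\xi)\asymp(\lambda+|\xi|)^{-2s},\qquad|\partial^\gamma b(\xi)|\lesssim(\lambda+|\xi|)^{-2s-|\gamma|}.$$

Write $f=f^{\rm hi}+f^{\rm lo}$, where the summands are independent and have spectral weights $b$ and $1/a-b$. Let $J$ collect the derivatives of $f^{\rm lo}$ at $z$ of order less than $m$, and put $f^0=f^{\rm lo}-\mathbb E[f^{\rm lo}\mid J]$.

The derivatives of $f^0$ of order less than $m$ vanish at $z$. Those of order $m$ have variance $\lesssim\sum_{|n|\le2\lambda}|n|^{2m}/a(n)\lesssim\lambda^{2m-2\nu}$. Taylor's formula gives

$$\mathbb E|\partial^\gamma f^0(x)|^2\lesssim\lambda^{2|\gamma|-2\nu}\qquad(|\gamma|\le m,\ x\in B(z,2r)). \tag{12}$$

Let $w_i=\sigma_{i-1}(x_i)^2-\mathrm{Var}(f(x_i)\mid D_{i-1},J)$. The Gaussian formula for mutual information gives $w_i\lesssim I(y_i;J\mid D_{i-1})$. Hence

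$$\sum_{i\le T}w_i\lesssim I(D_T;J)\le\tfrac12\dim(J)\log(1+Tk(0,0))\lesssim L.$$

On $B(z,r)$, we have $\mathrm{Var}(f(x)\mid J)=\sum_nb(n)+\mathbb Ef^0(x)^2\lesssim r^{2\nu}$. This proves (10).

Each summand of (11) is at most $w_i$ plus the same summand computed conditionally on $J$. It therefore suffices to bound the sum in (11) by a constant for the process $f^{\rm hi}+f^0$. We call this process $f$ for the rest of the proof. By continuity, we may also replace $B(z,2r)^c$ by a finite subset $O$, provided that the bound is uniform in $O$.

**Step 2: commutators of the covariance.** Let $\Sigma$ be the covariance matrix of $(y_1,\dots,y_T,f|_O)$, in this order. It is positive definite, and is the sum of $\Sigma^{\rm hi}$, $\Sigma^0$ and a diagonal noise matrix. Write $\Sigma=GG^\top$ with $G$ lower triangular.

Choose a bump $\chi$ that equals one on $B(z,r)$ and vanishes outside $B(z,2r)$. Let $\Theta$ be the diagonal matrix of its values at the points, and put $\mathrm{ad}(M)=\Theta M-M\Theta$. Write $\|M\|_{S_p}$ for the $\ell^p$ norm of the singular values of $M$. We claim that

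$$Y_j:=G^{-1}\,\mathrm{ad}^j(\Sigma)\,G^{-\top}\quad\text{satisfies}\quad\|Y_j\|_{S_{2m/j}}\lesssim1\qquad(1\le j\le m). \tag{13}$$

The noise matrix commutes with $\Theta$, so it contributes nothing.

Next write $\Sigma^{\rm hi}=\Phi\Phi^*$, where the row of $\Phi$ for a point $x$ is $(\sqrt{b(n)}e^{2\pi in\cdot x})_n$. Since $\Sigma^{\rm hi}\preceq\Sigma$, the operator $G^{-1}\Phi$ is a contraction. The map $\mathrm{ad}^j$ multiplies a kernel by $(\chi(x)-\chi(x'))^j$. Expanding $\chi$ in its Fourier series gives $\mathrm{ad}^j(\Sigma^{\rm hi})=\Phi\Gamma\Phi^*$, where

$$\Gamma(n,n')=\frac{(-1)^j}{\sqrt{b(n)b(n')}}\sum_{q_1+\dots+q_j=n-n'}\hat\chi(q_1)\cdots\hat\chi(q_j)\,(\nabla_{q_1}\cdots\nabla_{q_j}b)(n')$$

and $\nabla_qb=b(\cdot+q)-b$. The derivative bounds for $b$ and Peetre's inequality bound the iterated difference by

$$C(\lambda+|n'|)^{-2s-j}\prod_{l\le j}|q_l|(1+|q_l|/\lambda)^{2s+j}.$$

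The rapid decay of $\hat\chi$ in (5) then gives

$$|\Gamma(n,n')|\lesssim\lambda^{-d}(1+|n-n'|/\lambda)^{-d-1}(1+|n'|/\lambda)^{-j}.$$

Consider the block of columns with $2^l\le1+|n'|/\lambda<2^{l+1}$. Schur's test bounds its operator norm by $C2^{-lj}$. Summing squares bounds its $S_2$ norm by $C2^{-lj+ld/2}$. By interpolation, its $S_{2m/j}$ norm is $\lesssim2^{-lj(1-d/(2m))}$. These bounds are summable over $l\ge0$ because $2m>d$. So the contribution of $\Sigma^{\rm hi}$ satisfies (13).

Finally, write $\Sigma^0=\Psi\Psi^\top$. Again $G^{-1}\Psi$ is a contraction. The vector of values of a smooth function $u$ is $\Phi(\hat u/\sqrt b)$. Hence, for $1\le l\le m$, equations (3) and (12) give

$$\|G^{-1}\Theta^l\Psi\|_{S_2}^2\le\mathbb E\sum_n\frac{|\widehat{\chi^lf^0}(n)|^2}{b(n)}\lesssim\lambda^{2s-2\nu-d}=1.$$

The contribution of $\Sigma^0$ to $Y_j$ is a fixed linear combination of the products $(G^{-1}\Theta^l\Psi)(G^{-1}\Theta^{j-l}\Psi)^\top$ with $0\le l\le j$. In each product, one factor is bounded in $S_2$ and the other in operator norm. Since $2m/j\ge2$, this proves (13).

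**Step 3: commutators of the triangular factor.** Put $X_j=G^{-1}\mathrm{ad}^j(G)$, which is strictly lower triangular for $j\ge1$. The Leibniz rule gives

$$X_j+(-1)^jX_j^\top=Y_j-\sum_{0<l<j}\binom jl(-1)^{j-l}X_lX_{j-l}^\top.$$

So $X_j$ is the strictly lower triangular part of the right side. By Macaev's theorem, taking this part is a bounded operation on $S_p$ for $1<p<\infty$, with a bound that depends only on $p$ (Gohberg & Krein, 1970, Chapter III). Hölder's inequality for these norms and induction on $j$ now give $\|X_j\|_{S_{2m/j}}\lesssim1$ for $j\le m$. In particular, $\|X_m\|_{S_2}\lesssim1$.

**Step 4: reading off the screening bound.** Write $(y_1,\dots,y_T,f|_O)=G\xi$, where $\xi$ is standard Gaussian. Fix $i\in I$, and let $e_i$ be the $i$th coordinate vector.

We have $\chi(x_i)=1$ and $\chi=0$ on $O$. So $GX_me_i=\mathrm{ad}^m(G)e_i$ agrees with $(-1)^mGe_i$ on the coordinates in $O$. Put $v=e_i-(-1)^mX_me_i$. Then $Gv$ vanishes on $O$ and, by triangularity, on all coordinates before $i$. Thus $v\cdot\xi$ is independent of $(D_{i-1},f|_O)$, and

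$$\mathrm{Var}\big(\mathbb E[\xi_i\mid D_{i-1},f|_O]\big)\le\|X_me_i\|_2^2.$$

The variable $\xi_i$ is the standardized innovation of $y_i$. The left side therefore equals $\tau_{i-1}(x_i;O)^2/G_{ii}^2$, and $G_{ii}^2\le1+k(0,0)$. Summing over $i\in I$ gives a bound of order $\|X_m\|_{S_2}^2\lesssim1$. ∎

## C Regret bounds

We establish four lemmas and then prove Theorem 3.3. Let $\Lambda\in[L,T]$ be a parameter. All estimates are uniform in $\Lambda$.

For a half-open dyadic cube $Q$, let $\rho(Q)$ be its side. Let $3Q$ be the concentric cube of three times that side, which is the whole torus if $\rho(Q)\ge1/2$. Let $n_t(Q)$ count the first $t$ queries that lie in $3Q$. We use three events, where $C_1$ is a sufficiently large constant.

- $\mathcal E_1$: for all $x$, all $\rho\ge T^{-1/\kappa}$ and all $|h|\le\rho$, we have $|f(x+h)+f(x-h)-2f(x)|\le L^2\rho^\kappa$.
- $\mathcal E_2$: for all $t\le T$ and all dyadic $Q$ with $\rho(Q)\ge T^{-1/(2\nu)}$, we have $|\sum_{i\le t}\epsilon_i1\{x_i\in3Q\}|\le L\sqrt{n_t(Q)}$.
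- $\mathcal E_3$: for all $\rho\ge T^{-1/\kappa}$, the set $\{\Delta\le\rho^\kappa\}$ can be covered by $\Lambda^{C_1}$ balls of radius $\rho$.

Since $\Delta\ge0$, the event $\mathcal E_1$ implies

$$\Delta(x)\le2\Delta(z)+L^2\rho^\kappa\qquad\text{if }|x-z|\le\rho\text{ and }\rho\ge T^{-1/\kappa}. \tag{14}$$

In particular, $\Delta\le L^2$ everywhere. By subdividing balls, $\mathcal E_3$ implies that for all $K\ge2$ and $\rho\ge T^{-1/\kappa}$,

$$\{\Delta\le K\rho^\kappa\}\text{ can be covered by }(K\Lambda)^C\text{ balls of radius }\rho/K. \tag{15}$$

**Lemma C.1.** *The events $\mathcal E_1$ and $\mathcal E_2$ fail with negligible probability. The same holds for $\mathcal E_3$ if $\nu\le2$. If $\nu>2$, then $\mathbb P(\mathcal E_3^c)$ is at most $1/\Lambda$ plus a negligible term.*

*Proof.* After adjusting constants, it suffices to consider the $O(L)$ dyadic values $\rho\in[T^{-1/\kappa},1]$.

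For $|h|\le\rho$, the second difference has variance $\lesssim\sum_n\min(1,\rho|n|)^4/a(n)\lesssim L\rho^{2\kappa}$. Its canonical metric is Hölder continuous in $(x,h)$, so Dudley's bound gives an expected supremum of order at most $L\rho^\kappa$. By Gaussian concentration, the supremum exceeds $L^2\rho^\kappa/4$ with probability at most $e^{-cL^3}$. This handles $\mathcal E_1$.

The noise variables at successive visits to a fixed cube form an initial segment of an independent standard normal sequence. A union bound over cubes and visit counts gives $\mathbb P(\mathcal E_2^c)\le T^Ce^{-L^2/2}$.

*The event $\mathcal E_3$ for $\nu\le2$.* Choose a power of two $r$ with $L^2\rho^\nu\le r^\nu<4L^2\rho^\nu$. If $r>1/4$, then $L^C$ balls of radius $\rho$ cover the torus. Otherwise, divide the dyadic cubes of side $r$ into $4^d$ classes so that the cubes $3Q$ within a class are disjoint.

Fix a class, and take bumps $\psi_Q$ that equal one on $Q$ and are supported in $3Q$. By (3), $\|\sum_Qw_Q\psi_Q\|^2\lesssim r^{-2\nu}\sum_Qw_Q^2$. Hence $k-c^2r^{2\nu}\sum_Q\psi_Q\otimes\psi_Q$ is positive semidefinite for a small constant $c$. We may therefore write

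$$f=f'+cr^\nu\sum_Q\xi_Q\psi_Q,$$

where the $\xi_Q$ are independent standard normals that are independent of $f'$. Given $f'$, each variable $Z_Q=\sup_Qf/(cr^\nu)$ is $\xi_Q$ plus a constant.

Put $N=\lceil L^2\rceil$. If more than $N$ cubes of the class meet $\{\Delta\le\rho^\nu\}$, then the largest $N+1$ of the $Z_Q$ lie within $CL^{-2}$ of one another.

Condition on $f'$, on the set of indices of the largest $N$ values, and on all the other values. Let $z$ be the largest of those other values. The top $N$ variables are now independent normals conditioned to exceed $z$. If one of them has mean below $z-L$, then some $\xi_Q$ exceeds $L$, and this event has negligible total probability. Otherwise, each lies below $z+CL^{-2}$ with probability at most $1/2$, because the standard normal hazard rate is at most $L+2$ on $(-\infty,L+1]$. All $N$ do so with probability at most $2^{-N}$.

Except with negligible probability, at most $4^dN$ cubes of side $r$ therefore meet $\{\Delta\le\rho^\nu\}$. Each is covered by $L^C$ balls of radius $\rho$.

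*The event $\mathcal E_3$ for $\nu>2$.* Suppose $\Delta(x)\le\rho^2$, and let $z$ be a nearest point of the grid of mesh $\rho$. On $\mathcal E_1$, equation (14) gives $|f(z+\rho e_i)-f(z)|\lesssim L^2\rho^2$ for all $i\le d$.

Divide these $d$ increments by $\rho$. As $\rho\to0$, their covariance matrix tends to a positive multiple of the identity. So each grid point satisfies the $d$ inequalities with probability $\lesssim(L^2\rho)^d$. The expected number of such points over all dyadic scales is $\lesssim L^{2d+1}$, and Markov's inequality completes the proof. ∎

Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$, and choose a negligible $\varepsilon_T>0$ with $\mathbb P(\mathcal E^c)\le\varepsilon_T^2$. Call a time $1\le t<T$ *regular* if

$$\mathbb P_t(\mathcal E^c)\le\varepsilon_T\qquad\text{and}\qquad\mathbb P_t(\mathcal E_3^c)\le1/4.$$

Let $\mathcal G$ be the event that $\mathcal E\cap\mathcal E_3$ holds and all these times are regular. Doob's maximal inequality gives

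$$\mathbb P(\mathcal G^c)\le2\varepsilon_T+5\,\mathbb P(\mathcal E_3^c). \tag{16}$$

We next construct a partition from $D_t$, for $1\le t<T$. Call a dyadic cube $P$ *saturated* if $n_t(P)\ge\rho(P)^{-2\nu}$. The whole torus is saturated, and so is the parent of any saturated cube. A *leaf* is an unsaturated cube with a saturated parent. The leaves partition $\mathfrak X$, and their sides are at least $T^{-1/(2\nu)}/2$. Let $\rho_t$ be the side of the leaf that contains $x_*$, and put

$$V_t=\mathbb E_t\rho_t^{2\nu}\gtrsim1/T.$$

For a saturated cube $P$, let $\bar y_t(P)$ be the average of the observations in $3P$. Define

$$\ell_t=\max_{P\text{ saturated}}\big(\bar y_t(P)-L\rho(P)^\kappa\big).$$

A leaf $Q$ with parent $P$ is *active* if $\bar y_t(P)\ge\ell_t-20L^2\rho(Q)^\kappa$. Let $S_t$ be the closure of the union of the active leaves.

**Lemma C.2.** *On $\mathcal E$, the leaf containing $x_*$ is active, and $0\le y_*-\ell_t\le24L^2\rho_t^\kappa$. Moreover, if $Q$ is active and $r\ge\max(\mathrm{dist}(x,Q),\rho(Q)/2)$, then*

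$$\Delta(x)\lesssim L^2\max(\rho_t,r)^\kappa. \tag{17}$$

*Proof.* For a saturated $P$, the event $\mathcal E_2$ bounds the average noise in $\bar y_t(P)$ by $L\rho(P)^\nu\le L\rho(P)^\kappa$. Hence $\ell_t\le y_*$.

Let $P$ be the parent of the leaf containing $x_*$. Every point of $3P$ is within $4\rho_t$ of $x_*$, so (14) gives $\bar y_t(P)\ge y_*-20L^2\rho_t^\kappa$. This proves the first two claims.

Now let $Q$ be any active leaf, with parent $P$. Some query $z\in3P$ satisfies $f(z)\ge\ell_t-24L^2\rho(Q)^\kappa$. Thus $\Delta(z)\le24L^2(\rho_t^\kappa+\rho(Q)^\kappa)$. Since $|x-z|\le9r$, equation (14) gives (17). ∎

**Lemma C.3 (Exploration).** *Under either rule, at every regular time,*

$$\alpha_t(x_{t+1})\gtrsim\frac{\sup_x\mathrm{cov}_t(x)^2}{\mathrm{Var}_t(y_*)}\ge\Lambda^{-C}V_t^{2-\theta}.$$

*Proof.* The first inequality follows from (6).

There are $O(L)$ possible leaf sizes, and $x_*$ lies in an inactive leaf with posterior probability at most $\varepsilon_T$. So there is a size $\rho$ such that

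$$\rho^{2\nu}\,\mathbb P_t(x_*\text{ lies in an active leaf of side }\rho)\gtrsim V_t/L. \tag{18}$$

In particular, $\rho^{2\nu}\gtrsim V_t/L$.

By Markov's inequality and regularity, the event $\mathcal E\cap\mathcal E_3\cap\{\rho_t^{2\nu}\le2V_t\}$ has positive posterior probability. On this event, (17) places every active leaf of side $\rho$ inside $\{\Delta\le L^C\rho^\kappa\}$. By (15) and a comparison of volumes, there are at most $\Lambda^C$ such leaves. Their number is determined by $D_t$, so this bound holds whether or not the event occurs.

By (18), one of these leaves $Q$ satisfies $\rho^{2\nu}\mathbb P_t(x_*\in Q)\ge\Lambda^{-C}V_t$. Take a bump $\psi$ that equals one on $Q$ and is supported in $3Q$, or take $\psi=1$ if $\rho=1/2$. Since $Q$ is unsaturated, (5) bounds the denominator in Lemma 3.2 by $C\rho^{-2\nu}$. Hence

$$\sup_x|\mathrm{cov}_t(x)|\ge\Lambda^{-C}V_t.$$

It remains to show that $\mathrm{Var}_t(y_*)\lesssim L^4V_t^\theta$. Write this variance as $\frac12\mathbb E_t(y_*-y_*')^2$, using a conditionally independent copy of the experiment. By Lemma C.2 and Jensen's inequality, the event that $\mathcal E$ holds in both copies contributes $\lesssim L^4\mathbb E_t\rho_t^{2\kappa}\le L^4V_t^\theta$. Gaussian concentration gives $\mathbb E_t(y_*-y_*')^4\lesssim1$. So the complementary event contributes $O(\sqrt{\varepsilon_T})$, which is negligible. ∎

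At a regular time, active leaves exist. Let $Q_t$ be an active leaf nearest to $x_{t+1}$, and put

$$r_t=\max\big(\mathrm{dist}(x_{t+1},Q_t),\ \rho(Q_t)/2\big).$$

**Lemma C.4 (Exploitation).** *Under either rule, at every regular time, at least one of the following holds:*

*(a) $\sigma_t(x_{t+1})^2\ge L^{-C}r_t^{2\nu}$;*

*(b) $\mathrm{dist}(x_{t+1},S_t)=r_t$ and $\tau_t(x_{t+1};S_t)^2\ge\Lambda^{-C}T^{\theta/2-1}$.*

*Proof.* Write $x=x_{t+1}$. Suppose first that $\mathrm{dist}(x,Q_t)<\rho(Q_t)/2$. Then $B(x,r_t)\subset3Q_t$, and $Q_t$ is unsaturated. A bump $\psi$ supported in this ball with $\psi(x)=1$ has $\|\psi\|_t^2\lesssim r_t^{-2\nu}$. Equation (2) gives (a).

We may now assume $\mathrm{dist}(x,S_t)=r_t$. We show that, unless (b) holds, there is a function $U$ of $y_*$ with $\mathbb E_tU^2=1$ such that $g(z)=\mathbb E_t[UW(z)]$ satisfies

$$\sup|g|\lesssim|g(x)|\qquad\text{and}\qquad|g(x)|\ge T^{-C}. \tag{19}$$

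Under (COV), let $U$ be $y_*$ centered and scaled to unit variance. Then (19) follows from the rule and Lemma C.3.

Under (MES), Lemma C.3 gives $\alpha_t(x)\ge\Lambda^{-C}T^{\theta-2}$. Apply Lemma B.1 with $S=S_t$, for which $q\le\varepsilon_T$. It shows that either $\tau_t(x;S_t)^4\ge\alpha_t(x)/8$ or $\beta_t(x)^2\ge\alpha_t(x)/2$. The first case gives (b). In the second, take $U=\mathbb E_t[W(x)\mid y_*]/\beta_t(x)$. Then $g(x)=\beta_t(x)$, and for every $z$,

$$g(z)^2\le\beta_t(z)^2\lesssim\alpha_t(z)\lesssim\alpha_t(x)\le2g(x)^2.$$

This proves (19).

The projection of $U$ onto the linear functionals of $W$ is $W[g]$. Therefore $\|g\|_t\le1$ and $\langle g,u\rangle_t=\mathbb E_t[UW[u]]$. If $u$ is supported in $B(x,r_t)$, it vanishes on $S_t$, and Lemma B.1 gives $|\langle g,u\rangle_t|\le C\varepsilon_T^c\|u\|_t$.

Apply Lemma B.2. By (19), its negligible error term can be absorbed, which leaves $g(x)^2\le L^C\sigma_t(x)^2r_t^{-2\nu}g(x)^2$. This gives (a). ∎

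*Proof (Theorem 3.3).* We first bound the regret on $\mathcal G$. The first query costs at most $L^2$. By (17), a time with $r_t\le\rho_t$ costs $\lesssim L^2\rho_t^\kappa$.

Group the remaining times by the dyadic value $r$ with $r\le r_t<2r$. There are $O(L)$ groups, and $T^{-1/(2\nu)}/8\le r\le1/2$. By (17), the queries in a group lie in $\{\Delta\le CL^2r^\kappa\}$. We treat the two cases of Lemma C.4 separately within each group.

*Times satisfying (a).* These have $\sigma_t(x_{t+1})^2\ge r^{2\nu}/K$, where $K=L^C$. Put $r'=cK^{-1/(2\nu)}r$ for a small constant $c$. By (15), the queries are covered by $\Lambda^C$ balls of radius $r'$.

Suppose that one ball contains $n$ of these queries. Apply (10) to the subsequence formed by these $n$ queries alone. Deleting the other observations only increases posterior variances, so

$$n\,r^{2\nu}/K\le CL+Cn(r')^{2\nu}.$$

For small $c$, the last term is at most half the left side. Hence $n\lesssim KLr^{-2\nu}$. Each query costs $\lesssim L^2r^\kappa$, so the total cost is at most $\Lambda^Cr^{\kappa-2\nu}\lesssim\Lambda^CT^{1-\theta/2}$.

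*Times satisfying (b).* By (15), the queries are covered by $\Lambda^C$ balls $B(z,r/4)$. If $x_{t+1}$ lies in one such ball, then $S_t\subset B(z,r/2)^c$. By (11) and the monotonicity of $\tau_t$ in its set argument, the sum of $\tau_t(x_{t+1};S_t)^2$ over these times is $\lesssim L$ for each ball. There are therefore at most $\Lambda^CT^{1-\theta/2}$ such times, and each costs at most $L^2$.

Summing over the groups gives, on $\mathcal G$,

$$\mathrm{Reg}_T\lesssim L^2\sum_{t=1}^{T-1}\rho_t^\kappa+\Lambda^CT^{1-\theta/2}. \tag{20}$$

Put $\eta=\theta/(4-2\theta)$, so that $\eta\le\theta/2$. At a regular time, Jensen's inequality and Lemma C.3 give

$$\mathbb E_t\rho_t^\kappa\le V_t^{\theta/2}\le\Lambda^C\alpha_t(x_{t+1})^\eta.$$

Whether $t$ is regular is determined by $D_t$. So Hölder's inequality and Lemma 3.1 yield

$$\sum_{t=1}^{T-1}\mathbb E\big[\rho_t^\kappa1\{t\text{ regular}\}\big]\le\Lambda^CT^{1-\eta}\Big(\sum_{t<T}\mathbb E\,\alpha_t(x_{t+1})\Big)^\eta\le\Lambda^CT^{1-\eta}.$$

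Together with (20), this gives $\mathbb E[\mathrm{Reg}_T1_{\mathcal G}]\le\Lambda^CT^{1-\eta}$. Since $\mathrm{Reg}_T\le2T\sup|f|$, the Cauchy–Schwarz inequality then gives

$$\mathbb E\,\mathrm{Reg}_T\le\Lambda^CT^{1-\eta}+CT\,\mathbb P(\mathcal G^c)^{1/2}. \tag{21}$$

If $\nu\le2$, then $\eta=1/2$. Take $\Lambda=L$. By (16) and Lemma C.1, $\mathbb P(\mathcal G^c)$ is negligible, and part 1 follows.

If $\nu>2$, then $\eta=1/(2\nu-2)$, and $\mathbb P(\mathcal G^c)\le6/\Lambda$. Taking $\Lambda$ to be a small power of $T$ in (21) proves the bound in expectation.

For $\delta\ge12/T$, take $\Lambda=\max(L,12/\delta)$. Then $\mathbb P(\mathcal G^c)\le\delta/2$, and Markov's inequality for $\mathrm{Reg}_T1_{\mathcal G}$ proves the bound in probability. For $\delta<12/T$, that bound follows from $\mathbb E\,\mathrm{Reg}_T\lesssim T$ and Markov's inequality. Bounded values of $T$ are covered by increasing $C$. ∎

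*Proof (Proposition 3.4).* Take $\Lambda=L$, and fix a path $f$ that satisfies $\mathcal E_1$ and $\mathcal E_3$. Let $R(f)$ be the expected cumulative regret of the policy on this path. Put $f_u=f(\cdot+u)$, and let $P_u$ be the law of the history on $f_u$.

Suppose that $R(f)\le\sqrt T$. Put $\varepsilon=1/(40\sqrt T)$, and define $\rho$ by $L^2\rho^\nu=\varepsilon$. For $|u|\le\rho$, write $w=f(x+u)-f(x)$. Summing second differences gives, for every integer $j\ge1$,

$$\Delta(x)\ge f(x\pm ju)-f(x)\ge\pm jw-j^2\varepsilon.$$

Optimizing over $j$ yields $w^2\le8\varepsilon\Delta(x)+2\varepsilon^2$. By the chain rule,

$$\mathrm{KL}(P_0\|P_u)\le4\varepsilon R(f)+T\varepsilon^2\le1/8.$$

Pinsker's inequality bounds the total variation distance between $P_0$ and $P_u$ by $1/4$.

Put $\varepsilon'=\varepsilon/L^{C'}$. For a large constant $C'$, the event $\mathcal E_3$ bounds the volume of $\{\Delta\le\varepsilon'\}$ by $\rho^d/8$. Let $u$ be uniform on $B(0,\rho)$. For every $t$,

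$$\mathbb E_uP_u\big(\Delta(x_t+u)\le\varepsilon'\big)\le\tfrac14+\mathbb E_uP_0\big(\Delta(x_t+u)\le\varepsilon'\big)\le\tfrac38.$$

The regret of $x_t$ on $f_u$ is $\Delta(x_t+u)$, so $\mathbb E_uR(f_u)\ge T\varepsilon'/2$.

Whether or not $R(f)\le\sqrt T$, we have shown that $R(f)+\mathbb E_uR(f_u)\ge T\varepsilon'/2$ on $\mathcal E_1\cap\mathcal E_3$. This event has probability tending to one, and each $f_u$ has the same law as $f$. Taking expectations over $f$ completes the proof. ∎
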